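# Nearly-Optimal Dynamic Programming and Satisficing by a Patient Decision Maker

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Stahl (2015) showed that any behavioral rule solves a Bellman equation with choice errors, provided the reward function may be altered to fit the rule. We hold the reward function fixed and determine what the equation then predicts. The problem is finite and communicating, and uniformly random choice is not optimal. Errors have a fixed law with full support and finite mean. The decision maker's information may include her history and payoff-irrelevant private signals. We prove that, as the discount factor tends to one, the nearly-optimal solutions become statistically indistinguishable from the satisficing rules: those whose continuation value never falls below a certain aspiration level. For logistic errors we obtain three further results. The aspiration level is the value of an explicit convex program. Strictly above that level, removing the private signals adds exactly one restriction. Finally, the precision needed to sustain a unichain stationary rule that beats random choice has a sharp threshold, logarithmic in the horizon.

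Keywords: dynamic programming, near optimization, satisficing, personal rules

JEL Classifications: C61, C73, D91

## 1. Introduction.

People who know that they make mistakes often live by rules. Stahl (2015) models such a Decision Maker (DM) by a Bellman equation in which she chooses with error and correctly anticipates her future errors. He shows that every behavioral rule solves this equation for some reward function, and concludes that the optimization interpretation can be given up. A defender of optimization will reply that the reward function should not be refitted to each behavior. This leaves the central question open: what does near-optimization predict when the rewards are given?

We answer this question for a patient DM in a finite communicating problem. As in Stahl's framework, her state is all the information she has. This may include her past conduct and private signals that affect neither rewards nor their dynamics. For a broad class of error laws, **near-optimization is then asymptotically equivalent to satisficing** (Theorem 1). There is an aspiration level, below the optimum, such that every solution is close to a rule that always meets it, and every rule that always meets it is close to a solution. Closeness is in total variation over the DM's lifetime, so observing that lifetime cannot separate the two theories.

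The reason is that errors are rare when much is at stake, and the stakes depend on what the DM expects of herself. Suppose she expects one lapse from a rule to return her to error-prone conduct for good. Then a lapse is very costly, so it almost never happens. This can sustain virtually exact optimization, and it can equally sustain rules that waste rewards. No present bias is involved.

For logistic errors we compute the aspiration level (Proposition 1), determine the role of the private signals (Theorem 2), and find how much precision a stationary rule requires (Theorem 3). Earlier work is discussed in section 6.

## 2. The Framework.

Time is indexed by $t=0,1,\dots$. The payoff-relevant state $s$ lies in a finite set $S$ and starts at a given $s_0$. In state $s$ the DM chooses from a nonempty set $A(s)$ of at most $N$ actions. She receives $r(s,a)\in[0,1]$ and moves to $s'$ with probability $f(s'|s,a)$. The discount factor is $\beta\in(0,1)$, and we call $T\equiv1/(1-\beta)$ the horizon. Values are not normalized, so they lie in $[0,T]$.

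For $v\in\mathbb R^S$, let
$$Pv(s,a)\equiv\sum_{s'}f(s'|s,a)v(s'),\qquad Qv\equiv r+\beta Pv,$$
and write $Qv(s)$ for the vector $Qv(s,\cdot)$. Let $V^*$ and $V_0$ be the discounted values of optimal and of uniformly random choice. Let $g^*$ and $g_0$ be the corresponding long-run average rewards.

**Assumption 1.** Under uniformly random choice every state can be reached from every other, and $g_0<g^*$.

### 2.1. Nearly-optimal Solutions.

Facing action values $x\in\mathbb R^{A(s)}$, the DM chooses with probabilities $\sigma_s(x)$ and obtains
$$W_s(x)\equiv\sum_a\sigma_s(x)_a\,x_a .$$
Her *loss* is $\max x-W_s(x)$. Let $\ell(d)$ be the supremum of the loss over all $s$ and all $x$ in which one action leads every other by at least $d$. When the lead is at least $d>0$, she misses the leading action with probability at most $\ell(d)/d$.

**Assumption 2.** Each $\sigma_s$ is continuous, strictly positive, and unaffected by adding a constant to all values. Moreover $C\equiv\ell(0)<\infty$, and $\ell(d)\to0$ as $d\to\infty$.

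Suppose the DM picks the action that maximizes value plus an error, where the error vector has a positive density and a finite mean. Then Assumption 2 holds. Indeed, if $R$ is the range of the errors, the expected loss at lead $d$ is at most $E[R\,1\{R\ge d\}]$.

The main example is logistic choice, $\sigma_s(x)_a\propto\exp(\lambda x_a)$ with $\lambda>0$. In this case
$$C\le N/\lambda,\qquad \ell(d)\le Nd\,e^{-\lambda d}\quad\text{for }\lambda d\ge1. \tag{1}$$
Stahl's precision applies to normalized values, and equals $\nu=\lambda T$. Except in section 5.3, we hold $\sigma$ fixed as $\beta\to1$, so errors are on the scale of one period's reward.

An *information structure* consists of a countable set $\Omega$, a map $\omega\mapsto s(\omega)\in S$, an initial distribution on $\{\omega:s(\omega)=s_0\}$, and transition probabilities $F(\omega'|\omega,a)$. We require that under $F(\cdot|\omega,a)$ the state $s(\omega')$ have law $f(\cdot|s(\omega),a)$. Thus the extra information is irrelevant to rewards and to their dynamics.

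**Definition 1.** A ***nearly-optimal solution*** is an information structure together with a bounded function $U$ on $\Omega$ such that
$$u(\omega,a)=r(s(\omega),a)+\beta\sum_{\omega'}F(\omega'|\omega,a)U(\omega'),\qquad U(\omega)=W_{s(\omega)}(u(\omega,\cdot)). \tag{2}$$
At $\omega$ the DM chooses with probabilities $p(\cdot|\omega)=\sigma_{s(\omega)}(u(\omega,\cdot))$.

For logistic choice, this is Stahl's eqs(6-7) on the state space $\Omega$. Iterating eq(2) shows that $U(\omega)$ is the expected discounted reward from $\omega$. A solution is *Markov* if $\Omega=S$. It is *history-only* if $\Omega$ is the set of feasible histories $h=(s_0,a_0,\dots,s_t)$.

### 2.2. Observable Behavior.

A *behavioral rule* $\rho$ assigns action probabilities $\rho(\cdot|h)$ to each history. A history is *reached* if it has positive probability under $\rho$. Let $V^\rho(h)$ be the continuation value at $h$, and let $q^\rho(h,a)$ be the value of taking $a$ and then following $\rho$. Every solution induces a behavioral rule, namely the conditional law of $a_t$ given $h_t$.

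**Definition 2.** A rule $\rho$ ***satisfices at level*** $\gamma$ if $V^\rho(h)\ge\gamma T$ at every reached history.

Let $D_t(\rho,\rho')$ be the total variation distance between the laws of $(s_0,a_0,\dots,s_t,a_t)$ under two rules. Their *distance* is
$$D(\rho,\rho')\equiv(1-\beta)\sum_t\beta^tD_t(\rho,\rho').$$
If $\beta$ is read as a survival probability, $D$ is the total variation distance between complete lifetime records. Since $D_t$ is nondecreasing in $t$ and rewards lie in $[0,1]$,
$$D_t\le\beta^{-t}D,\qquad |V^\rho(s_0)-V^{\rho'}(s_0)|\le TD. \tag{3}$$
If two processes are coupled so that they first differ in period $\tau$, then $D\le E\beta^\tau$. In particular, if a first difference occurs in each period with probability at most $\alpha$, then $D\le\alpha T$.

A rule is *asymptotically nearly-optimal* if its distance from the set of solutions tends to zero as $\beta\to1$. A stationary rule is *unichain* if it has a single recurrent class. Such a rule has a long-run average reward $g(\rho)$, and $V^\rho=g(\rho)T+O(1)$ (Puterman, 1994, ch. 8).

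## 3. The Aspiration Level.

Assumptions 1 and 2 are in force in this section and the next.

The function $W_s$ is not monotone: improving a bad action can hurt the DM by making her choose it more often. Define its monotone lower envelope
$$M_s(x)\equiv\min\{W_s(y):y\ge x\}. \tag{4}$$
If $\max y>\max x+C$, then $W_s(y)>\max x\ge W_s(x)$. So the minimum is attained, at some $y$ with $\max y\le\max x+C$.

Clearly $M_s$ is nondecreasing, commutes with the addition of constants, and lies between $\min x$ and $\max x$. Also $\max x-C\le M_s(x)\le W_s(x)$. Hence $v\mapsto(M_s(Qv(s)))_s$ is a $\beta$-contraction in the sup norm. Let $L\in[0,T]^S$ be its fixed point.

**Lemma 1.** There is exactly one number $g$ for which the system
$$g+k(s)=M_s\big(r(s,\cdot)+Pk(s,\cdot)\big),\qquad s\in S, \tag{5}$$
has a solution $k\in\mathbb R^S$. It satisfies $0\le g<g^*$. Further, there is a constant $K\ge1$, independent of $\beta$, that bounds $|L-gT|$, $|V^*-g^*T|$ and $|V_0-g_0T|$.

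PROOF: Let $G_s$ be $M_s$, the maximum, or the arithmetic mean, and let $v\in[0,T]^S$ solve $v(s)=G_s(Qv(s))$. In each case
$$v(s)\ge\operatorname{mean}_aPv(s,a)-C-1.$$
So $v(s_t)-(C+1)t$ is a supermartingale under uniform choice. Stop it on reaching a maximizer of $v$. This shows that $\max v-\min v$ is at most $C+1$ times the largest expected hitting time, which does not depend on $\beta$.

Therefore $\gamma_\beta=(1-\beta)\min v$ and $k_\beta=v-\min v$ are bounded, and they satisfy $\gamma_\beta+k_\beta=G(r+\beta Pk_\beta)$. A limit point as $\beta\to1$ solves $\gamma+k=G(r+Pk)$.

For any solution $(\gamma,k)$ of this last equation, the contraction $G\circ Q$ moves $\gamma T+k$ by at most $(1-\beta)\|k\|$. Hence $\|v-\gamma T\|\le2\|k\|$. This proves that $\gamma$ is unique and gives the three bounds.

It remains to show $g<g^*$. Let $k$ solve eq(5), and consider the stationary rule $\sigma_s(r(s,\cdot)+Pk(s,\cdot))$. Its invariant state-action distribution $\mu$ is strictly positive. Since $M_s\le W_s$, averaging eq(5) gives $g\le\sum\mu r$.

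Now let $k^*$ solve the equation for the maximum, and define the nonnegative *gaps* $g^*+k^*(s)-r(s,a)-Pk^*(s,a)$. Their average under the invariant distribution of any stationary rule is $g^*$ minus that rule's average reward. Since $g_0<g^*$, some gap is positive. Hence $\sum\mu r<g^*$. Q.E.D.

We call $g$ the ***aspiration level***, and write $\Gamma\equiv g^*-g\in(0,1]$.

**Lemma 2.** Every solution satisfies $L(s(\omega))\le U(\omega)\le V^*(s(\omega))$. The rule it induces has $V^\rho(h)\ge gT-K$ at every reached history.

PROOF: Let $m=\inf_\omega[U(\omega)-L(s(\omega))]$. By eq(2), $u(\omega,\cdot)\ge QL(s)+\beta m$, where $s=s(\omega)$. So
$$U(\omega)\ge M_s(QL(s)+\beta m)=L(s)+\beta m.$$
Thus $m\ge\beta m$, and $m\ge0$. The upper bound follows symmetrically from $W_s(x)\le\max x$. Finally, $V^\rho(h)=E[U(\omega_t)\mid h_t=h]$. Q.E.D.

The lower bound is attained, and the upper bound nearly so. Let $\delta\equiv\ell(\Gamma T/2)$, which tends to zero as $\beta\to1$, and let $H\equiv V^*-\delta T$.

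**Lemma 3.** For $\beta$ close to one, $L<H$, and every $w\in[L(s),H(s)]$ is the initial value of a history-only solution that starts at $s$.

PROOF: By Lemma 1, for all states and actions,
$$QL\le gT+K+1,\qquad QH\ge g^*T-\delta T-K-1. \tag{6}$$
Take $\beta$ so close to one that the second bound exceeds the first by at least $\Gamma T/2$, and $\Gamma T/2\ge C$. Then $L<H$. Consider the box $B_s=\{x:QL(s)\le x\le QH(s)\}$.

A minimizer in eq(4) for $x=QL(s)$ lies in $B_s$, and there $W_s=L(s)$.

Next, give an optimal action $a^*$ the value $QH(s,a^*)=H(s)+\delta$, and give every other action $b$ the value $QL(s,b)$. The lead is at least $\Gamma T/2$, so at this point $W_s\ge H(s)$.

Since $B_s$ is connected, every $w\in[L(s),H(s)]$ equals $W_s(x)$ for some $x\in B_s$. For each $a$, there is a convex combination $v_a$ of $L$ and $H$ with $x_a=Qv_a(s,a)$. Assign $w$ to the initial history and $v_a(s')$ to the history $(s,a,s')$, and repeat. The resulting function is bounded and satisfies eq(2). Q.E.D.

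## 4. Behavioral Rules and Satisficing.

We first show that any rule with a margin of safety can be enforced. We then show that such a margin costs very little.

**Lemma 4.** Let $v\in\mathbb R^S$, and suppose that for each $s$ some solution starts at a single information state over $s$, with value $v(s)$. Let $d>0$, and let $\rho$ satisfy
$$V^\rho(h)\ge\max v+2+d+T\ell(d) \tag{7}$$
at every reached history. Then some solution is within distance $T\ell(d)/d$ of $\rho$.

PROOF: Let $\Omega$ consist of disjoint copies of the given solutions, together with all pairs $(h,a)$ such that $h$ is reached and $\rho(a|h)>0$. Think of $a$ as a private prompt, drawn from $\rho(\cdot|h)$.

If the DM takes the prompted action, the history is extended and a new prompt is drawn. If she takes another action and the state moves to $s'$, she enters the given solution that starts at $s'$. This is an information structure, and eq(2) already holds on the copies.

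On the pairs, we seek $U(h,a)=q^\rho(h,a)-\psi(h,a)$ with $0\le\psi\le T\ell(d)$. For any such $\psi$, the prompted action has value $q^\rho(h,a)-\beta E\psi(h',a')$, where $(h',a')$ is the next pair. Any other action $b$ has value $Qv(s,b)\le\max v+1$. By eq(7) and $V^\rho\le T$,
$$q^\rho(h,a)\ge\max v+1+d+T\ell(d).$$
So the prompted action leads by at least $d$, and eq(2) becomes
$$\psi(h,a)=\beta E\psi(h',a')+\text{(the loss at }(h,a)\text{)}.$$

The right side lies between $0$ and $\beta T\ell(d)+\ell(d)=T\ell(d)$. It depends continuously on finitely many coordinates of $\psi$. It therefore defines a continuous self-map of a countable product of compact intervals. By Tychonoff's theorem, a continuous self-map of a nonempty compact convex set in a locally convex space has a fixed point. This gives a solution.

In this solution the DM behaves according to $\rho$ until she first ignores a prompt. That happens with probability at most $\ell(d)/d$ per period. Q.E.D.

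**Lemma 5.** Suppose $K\le\Gamma T/4$, and $V^\rho(h)\ge gT-K$ at every reached history. For each $\eta\in(0,1]$ there is a rule $\rho'$ within distance $\eta$ of $\rho$ such that, at every history reached under $\rho'$,
$$V^{\rho'}(h)\ge gT-K+\eta\Gamma^2T/32. \tag{8}$$

PROOF: Let $\alpha=\eta/T$. Follow $\rho$, but at the start of each period, with probability $\alpha$, switch forever to an optimal rule. Let $\rho'$ be the induced behavioral rule. Then $D(\rho,\rho')\le\eta$.

Let $J(h)$ be the continuation value at $h$ given that no switch occurred in an earlier period. Then $V^{\rho'}(h)$ is a weighted average of $V^*(s)$ and $J(h)$. Since $V^*\ge gT+\Gamma T-K$, it suffices to bound $J$. Counting time from $h$ and taking expectations under $\rho$,
$$J(h)-V^\rho(h)=\alpha\sum_{t\ge0}(1-\alpha)^t\beta^tE\big[V^*(s_t)-V^\rho(h_t)\big]. \tag{9}$$
Every term is nonnegative. So we are done if $V^\rho(h)\ge gT+\Gamma T/4$.

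Suppose otherwise. Rewards are nonnegative, so $\beta^tEV^\rho(h_t)\le V^\rho(h)$. Also $\beta^t\ge1-t/T$. Hence, for $t\le\Gamma T/4$,
$$\beta^tE\big[V^*(s_t)-V^\rho(h_t)\big]\ge g^*T-t-K-V^\rho(h)\ge\Gamma T/4 .$$
There are at least $\Gamma T/4$ such periods, and in each of them $(1-\alpha)^t\ge1/2$. Thus the right side of eq(9) is at least $\eta\Gamma^2T/32$. Q.E.D.

Define
$$\varepsilon(T)\equiv\inf_{1\le d\le T}\Big[\frac dT+\frac{T\ell(d)}d\Big].$$
Taking $d$ to be a small fixed fraction of $T$ shows that $\varepsilon(T)\to0$. For logistic choice, taking $d=(2/\lambda)\log T$ in eq(1) gives $\varepsilon(T)=O((\log T)/T)$.

**Theorem 1.** Under Assumptions 1 and 2, there is a constant $c$ such that, for all $\beta$ close to one:

(a) every nearly-optimal solution is within distance $c/T$ of a rule that satisfices at level $g$;

(b) every rule that satisfices at level $g$ is within distance $c\,\varepsilon(T)$ of a nearly-optimal solution.

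Both statements refer to the same, unaltered reward function $r$.

PROOF: For (a), combine Lemma 2 with Lemma 5, taking $\eta=32K/(\Gamma^2T)$.

For (b), choose $d\in[1,T]$ with $d/T+T\ell(d)/d\le2\varepsilon(T)$, and let
$$\eta=\frac{32\,[2K+2+d+T\ell(d)]}{\Gamma^2T}.$$
Since $1/T\le d/T$ and $\ell(d)\le T\ell(d)/d$, we have $\eta=O(\varepsilon(T))$. In particular $\eta\le1$ for $\beta$ close to one.

Lemma 5 gives a rule within distance $\eta$ that satisfies eq(7) with $v=L$. By Lemma 3, the solutions required in Lemma 4 exist for $v=L$. Lemma 4 then gives a solution at a further distance of at most $2\varepsilon(T)$. Q.E.D.

**Corollary.** Under Assumptions 1 and 2, a unichain stationary rule $\rho$ is asymptotically nearly-optimal if and only if $g(\rho)\ge g$.

PROOF: If $g(\rho)\ge g$, enlarge $K$ so that $V^\rho\ge gT-K$. This is all that the proof of (b) uses. Conversely, by Lemma 2 and eq(3), every solution is at distance at least $g-g(\rho)-O(1/T)$ from $\rho$. Q.E.D.

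The condition $\ell(d)\to0$ cannot be dropped. Take two actions per state and Cauchy errors, so that the loss at lead $d$ is $(d/\pi)\arctan(1/d)$. This is bounded, and its derivative lies in $[0,1/2]$. Hence $W_s$ is monotone, and the argument of Lemma 2 gives $U(\omega)=L(s(\omega))$ in every solution. Irrelevant information then has no effect on behavior.

## 5. Logistic Errors.

Throughout this section, choice is logistic and Assumption 1 holds. Logistic probabilities are ordered as the values are, so $W_s(x)\ge\operatorname{mean}(x)$.

### 5.1. A Formula for the Aspiration Level.

Let $\varphi(z)=ze^z$ for $z\ge-1$, and $\varphi(z)=-1/e$ for $z\le-1$. This function is convex and nondecreasing.

**Proposition 1.** The aspiration level $g$ is the least $\gamma$ for which some $k\in\mathbb R^S$ satisfies
$$\sum_{a\in A(s)}\varphi\Big(\lambda\big[r(s,a)+Pk(s,a)-k(s)-\gamma\big]\Big)\le0\qquad\text{for all }s. \tag{10}$$
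It is convex in $r$ and nondecreasing in $\lambda$. It satisfies $g\ge g_0$, tends to $g_0$ as $\lambda\to0$, and tends to $g^*$ as $\lambda\to\infty$.

PROOF: We have $W_s(y)\le w$ if and only if $\sum_a\lambda(y_a-w)e^{\lambda(y_a-w)}\le0$. The terms can be minimized separately over $y_a\ge x_a$, and $\varphi(z)=\min_{z'\ge z}z'e^{z'}$. Hence
$$M_s(x)\le w\iff\sum_a\varphi(\lambda(x_a-w))\le0. \tag{11}$$
So eq(10) says that $\gamma+k\ge M(r+Pk)$.

A solution $(g,\bar k)$ of eq(5) satisfies this inequality. For any $(\gamma,k)$ that satisfies it, evaluating at a state that minimizes $k-\bar k$ gives $\gamma\ge g$.

The constraints are jointly convex in $(r,k,\gamma)$, so $g$ is convex in $r$. Since $\varphi$ is convex and $\varphi(0)=0$, the ratio $\varphi(\lambda z)/\lambda$ is nondecreasing in $\lambda$. So the constraints tighten as $\lambda$ rises.

From $M_s(x)\ge\operatorname{mean}(x)$ and $M_s(x)\ge\max x-N/\lambda$ we get $g\ge g_0$ and $g\ge g^*-N/\lambda$. Finally, let $k_0$ solve the analogue of eq(5) for the mean. As $\lambda\to0$, $M(r+Pk_0)\le W(r+Pk_0)=g_0+k_0+O(\lambda)$. Hence $g\le g_0+O(\lambda)$. Q.E.D.

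When stakes are high the formula is simpler. Suppose every state has $N$ actions, and let $\chi>0$ solve $\chi e^\chi=(N-1)/e$. Suppose that in each state all gaps but one, as defined in the proof of Lemma 1, are at least $(1+\chi)/\lambda$. Then $(g^*-\chi/\lambda,\,k^*)$ makes each sum in eq(10) zero, and any smaller $\gamma$ makes it positive. By eq(11) this pair solves eq(5), so
$$g=g^*-\chi/\lambda .$$
In this case logistic optimization amounts to $\epsilon$-optimization with a tolerance of $\chi/\lambda$ per period. For two actions, $\chi\approx0.278$.

For example, take one state and two actions, paying 1 and 0. With $\lambda=5$, the Markov solution takes the better action with probability $0.993$. The stationary probabilities that are asymptotically nearly-optimal fill the interval from $g\approx0.944$ to $1$.

### 5.2. Solutions without Private Signals.

The prompts in Lemma 4 do the DM's randomizing for her. We now ask what she can do with memory alone.

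Let $Z=\sum_t\beta^tr(s_t,a_t)$. Under a rule $\rho$, the deviation $Z-V^\rho(s_0)$ is a sum of orthogonal martingale differences. Some are due to the DM's choices, and the others to the transitions. The former sum to
$$\Xi\equiv\sum_t\beta^t\big[q^\rho(h_t,a_t)-V^\rho(h_t)\big].$$
Call $\Lambda(\rho)\equiv E\,\Xi^2$ the *self-imposed variance*. It is zero for deterministic rules and $O(T)$ for unichain stationary rules. It is of order $T^2$ for a rule that tosses a coin once to choose between a good way of life and a mediocre one.

**Theorem 2.** Fix $\lambda>0$ and $\gamma>g$. For each $\beta$, let $\rho_\beta$ satisfice at level $\gamma$. The distance from $\rho_\beta$ to the set of history-only logistic solutions tends to zero as $\beta\to1$ if and only if $\Lambda(\rho_\beta)=o(T^2)$.

PROOF: Write $\rho$ for $\rho_\beta$. Fix $m\ge1$ and let $n=\lfloor mT\rfloor$, so that $\beta^n\to e^{-m}$.

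*Sufficiency.* Let $\tilde\rho(\cdot|h)$ mix $\rho(\cdot|h)$ with the uniform distribution, giving the latter weight $T^{-2}$. Let
$$x(h,a)=\frac1\lambda\Big[\log\tilde\rho(a|h)-\sum_b\tilde\rho(b|h)\log\tilde\rho(b|h)\Big].$$
Then $\sigma(x)=\tilde\rho$, $W(x)=0$, and $x=O(\log T)$ uniformly.

The DM keeps an account $z_t$. Let $\zeta=(\gamma-g)e^{-m}/8$ and $z_0=-2\zeta T$, and along reached histories put
$$\beta z_{t+1}=z_t+x(h_t,a_t)-\big[q^\rho(h_t,a_t)-V^\rho(h_t)\big]. \tag{12}$$
Call a reached history $h_t$ *good* if $t\le n$ and $|\beta^jz_j-z_0|\le\zeta T$ for all $j\le t$. For $\beta$ close to one, good histories have $-(\gamma-g)T/2\le z_t\le-\zeta T$.

At a good history define
$$U(h_t)=V^\rho(h_t)+z_t,\qquad u(h_t,a)=U(h_t)+x(h_t,a).$$
Then $W(u)=U$ and $\sigma(u)=\tilde\rho$. Also
$$gT+(\gamma-g)T/2\le U(h_t)\le g^*T+K-\zeta T.$$
By eq(6), $u(h_t,a)$ therefore lies between $QL(s_t,a)$ and $QH(s_t,a)$ when $\beta$ is close to one.

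We must check the first equation in eq(2). The successors of a good $h_t$ under an action $a$ are either all good or all not good, because $z_{t+1}$ does not depend on $s_{t+1}$. If they are good, the equation is exactly eq(12). If they are not, choose a convex combination $v$ of $L$ and $H$ with $Qv(s_t,a)=u(h_t,a)$. Then continue from each successor $s'$ with the solution of value $v(s')$ given by Lemma 3. This defines a history-only solution that uses $\tilde\rho$ at all good histories.

By eq(12), $\beta^tz_t-z_0$ equals $\sum_{j<t}\beta^jx(h_j,a_j)$ minus a partial sum of $\Xi$. Under $\rho$, the conditional mean of $x$ is $O(T^{-2}\log T)$. So the first sum is a martingale with second moment $O(T\log^2T)$, plus a drift that is $o(1)$. The partial sums of $\Xi$ form a martingale with second moment $o(T^2)$.

By Doob's maximal inequality, $h_0,\dots,h_n$ are all good with $\rho$-probability $1-o(1)$. Coupling the solution with $\rho$ gives $D\le1/T+\beta^n+o(1)$. Since $m$ is arbitrary, the distance to the set of history-only solutions tends to zero.

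*Necessity.* Take history-only solutions whose distance from $\rho$ tends to zero. Define
$$X_t=\beta^t[u(h_t,a_t)-U(h_t)],\qquad Y_t=\beta^{t+1}\big[U(h_{t+1})-E(U(h_{t+1})\mid h_t,a_t)\big].$$
On every path,
$$U(s_0)+\sum_{j\le t}(X_j+Y_j)=\sum_{j\le t}\beta^jr(s_j,a_j)+\beta^{t+1}U(h_{t+1})\in[0,T]. \tag{13}$$

Under logistic choice, the variance of the chosen value is at most
$$\sum_a(\max u-u_a)^2e^{-\lambda(\max u-u_a)}\le N/\lambda^2 .$$
So, under the solution, $\sum X_j$ is a martingale with second moment $O(T)$. Let $\tau$ be the first $t$ with $|\sum_{j\le t}X_j|>T^{3/4}$. By Doob's inequality, $\Pr(\tau\le n)\to0$ under the solution. By eq(3), the same holds under $\rho$.

Now work under $\rho$, and let $Y=\sum_{t\le n}Y_t\,1\{t<\tau\}$. Each term has mean zero given $(h_t,a_t)$, so $Y$ is orthogonal to $\Xi$. By eq(13), $|Y|\le2T$. On the event $\tau>n$, eq(13) also gives
$$|Z-U(s_0)-Y|\le T^{3/4}+\beta^{n+1}T.$$
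Now $\Lambda=E[\Xi Z]=E[\Xi\,(Z-U(s_0)-Y)]$. By the Cauchy-Schwarz inequality,
$$\Lambda\le E\,(Z-U(s_0)-Y)^2\le(e^{-2m}+o(1))T^2 .$$
Again $m$ is arbitrary. Q.E.D.

Hence private signals are not needed for deterministic rules that satisfice at a fixed level above $g$. Nor are they needed for unichain stationary rules with $g(\rho)>g$.

### 5.3. How Much Precision Does a Rule Require?

So far Stahl's precision $\nu=\lambda T$ has been proportional to the horizon. Markov solutions need that much precision to do better than chance. Following a rule requires exponentially less.

**Theorem 3.** Let $\rho$ be a unichain stationary rule with $g(\rho)>g_0$. Let $\nu=\kappa\log T$ for a fixed $\kappa>0$, and let $\beta\to1$.

(a) If $\kappa\,[g(\rho)-g_0]>1$, then $\rho$ is asymptotically nearly-optimal.

(b) If $\kappa\,[g(\rho)-g_0]<1$, then the distance from $\rho$ to the set of logistic solutions is bounded away from zero.

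By contrast, at any precision $\nu$, every Markov solution has value $g_0T+O(1+\nu)$.

PROOF: Constants below do not depend on $\beta$ or $\lambda$. For any solution, let $\Delta_t$ be the $\ell_1$ distance between $p(\cdot|\omega_t)$ and the uniform distribution. Let $R_t$ be the range of $u(\omega_t,\cdot)$. The logistic formula gives $\Delta_t\le N\lambda R_t$.

Since $W_s(x)\ge\operatorname{mean}(x)$, the argument of Lemma 2 gives $U(\omega)\ge V_0(s(\omega))$. The quantities $QV_0(s,a)-V_0(s)$ are bounded and have mean zero under uniform choice. Telescoping therefore gives
$$EU(\omega_0)-V_0(s_0)=\sum_t\beta^tE\big[QV_0(s_t,a_t)-V_0(s_t)\big]\le c\sum_t\beta^tE\Delta_t. \tag{14}$$

*Markov solutions.* One exists by Brouwer's theorem on $[0,T]^S$. Any Markov solution $v$ satisfies $v(s)\ge\operatorname{mean}Qv(s)$. So the first step of the proof of Lemma 1 bounds $\max v-\min v$ by a constant. Thus $R_t=O(1)$ and $\Delta_t=O(\lambda)$, and eq(14) gives $v=g_0T+O(1+\nu)$.

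*Part (a).* Choose $\gamma$ with $1/\kappa<\gamma<g(\rho)-g_0$, and let $d=\gamma T$. By eq(1),
$$T\ell(d)/d\le NT^{1-\kappa\gamma}\to0.$$
For $\beta$ close to one, eq(7) therefore holds with $v$ a Markov solution. Lemma 4 gives the claim.

*Part (b).* Suppose that, along some sequence $\beta\to1$, there are solutions whose distance from $\rho$ tends to zero. By eq(3), $EU(\omega_0)/T\to g(\rho)$. Choose $\gamma$ with $g(\rho)-g_0<\gamma<1/\kappa$. Fix $m\ge1$ and let $n=\lfloor mT\rfloor$.

Let $Z_t=\sum_j\beta^jr(s_{t+j},a_{t+j})$. Under $\rho$, $Z_t-V^\rho(s_t)$ is a discounted sum of bounded martingale differences. So $E|Z_t-g(\rho)T|=O(\sqrt T)$, uniformly in $t$.

Truncate $Z_t$ after an arbitrarily large multiple of $T$ periods and apply eq(3). This shows that, under the solutions, $E|Z_t-g(\rho)T|=o(T)$ uniformly in $t\le n$. Since $U(\omega_t)=E[Z_t\mid\omega_t]$, the event
$$\mathcal B_t=\{U(\omega_t)>(g_0+\gamma)T\}$$
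has probability $o(1)$, uniformly in $t\le n$.

Outside $\mathcal B_t$, every action value is at least $g_0T-O(1)$, because $U\ge V_0$. By eq(1), every action value is at most $(g_0+\gamma)T+N/\lambda$. Hence $\lambda R_t\le\kappa\gamma\log T+O(1)$. So every action has probability at least a constant times $T^{-\kappa\gamma}$.

Let $\mathcal V_t$ be the variance of $u(\omega_t,a)$ under $p(\cdot|\omega_t)$. Then $\mathcal V_t\ge p_{\max}\,p_{\min}R_t^2$, and $p_{\max}\ge1/N$. Thus, outside $\mathcal B_t$,
$$\Delta_t^2\le c'\,T^{\kappa\gamma}\lambda^2\,\mathcal V_t .$$
Orthogonality of martingale differences gives $\sum_t\beta^{2t}E\mathcal V_t\le\operatorname{Var}Z_0\le T^2$. By the Cauchy-Schwarz inequality,
$$\sum_{t\le n}\beta^tE\big[\Delta_t\,1\{\text{not }\mathcal B_t\}\big]\le\sqrt{(n+1)\,c'\,T^{\kappa\gamma}\,\nu^2}=o(T).$$

The events $\mathcal B_t$ with $t\le n$ contribute $o(T)$ to the last sum in eq(14). The periods after $n$ contribute at most $2\beta^nT$. Dividing eq(14) by $T$ and passing to the limit gives $g(\rho)-g_0\le2c\,e^{-m}$. This is false for large $m$. Q.E.D.

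## 6. Implications.

That free parameters can empty a choice model of content is known from dynamic discrete choice (Magnac and Thesmar, 2002) and from quantal response (Haile, Hortaçsu and Kosenok, 2008). Stahl's equivalence is a result of this kind. Theorem 1 instead fixes both the rewards and the error law. It finds that one restriction survives in the patient limit, and that it is an aspiration constraint in the spirit of Simon (1955). Harstad and Selten (2013) contrast optimization-based models with boundedly rational ones. In our setting, a leading example of each has the same observable content.

This content holds out of sample. Suppose a DM with logistic errors and known $\lambda$ is seen to use unichain stationary rules in several environments $f_j$, with long-run state-action frequencies $\mu_j$. Subject to Assumption 1, the Corollary says that a stable reward function rationalizes her behavior in the patient limit exactly when
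$$\sum\mu_jr\ge g(r,f_j)\qquad\text{for every }j.$$
By Proposition 1 these inequalities define a convex set of reward functions. The welfare difference between two given long-run behaviors is linear in $r$, so it can be bounded by convex programming.

If $\lambda$ is also free, much less remains. A unichain stationary rule that beats uniformly random choice is asymptotically nearly-optimal for all small $\lambda$. One that does worse than random choice never is. Hence every such rule with $g(\rho)\ne g_0$ is asymptotically rationalized either by $r$ or by $1-r$. In the patient limit, a choice of sign and of precision does the work for which Stahl used a whole reward function.

Eq(2) is the one-player case of the agent quantal response equilibrium of McKelvey and Palfrey (1998). Ke (2018) gives an axiomatic model of a DM who anticipates her own mistakes. Work on the solutions of the logistic equation has concentrated on the Markov case. Littman (1996) noted that $W$ is not a non-expansion, and Asadi and Littman (2017) exhibited a problem with two Markov solutions. Lu et al. (2026) give sufficient conditions for uniqueness in the average-reward version. We know of no earlier characterization of the behavior that the equation allows.

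Our tools come from repeated games. Lemma 3 uses promised values as in Abreu, Pearce and Stacchetti (1990). Lemma 4 uses reversion to a worst solution as in Abreu (1988). Theorem 1 is a relative of the folk theorems of Fudenberg and Maskin (1986) and Dutta (1995), with $g$ in the role of the minmax payoff.

Self-enforcing personal rules have been studied by Ainslie (1992) and by Bernheim, Ray and Yeltekin (2015). There they arise because present bias sets successive selves in conflict. Here all selves share one exponentially discounted objective, and choice errors alone are enough.

It matters that the noise consists of errors. In Rust's (1987) model the noise is part of utility, and $W_s$ is replaced by the expected maximum of value plus noise. That function is monotone, so the argument of Lemma 2 rules out any dependence on irrelevant information. The two models give the same logistic choices in a static problem, but very different predictions for a patient DM.

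## 7. Conclusion.

For a patient DM in a finite communicating problem who may use payoff-irrelevant information, near-optimization with given rewards is asymptotically the same theory as satisficing. For logistic errors we have computed the aspiration level, isolated the contribution of private signals above that level, and found the precision needed to sustain a stationary rule.

These results have limits. They concern the limit $\beta\to1$, and they do not cover problems with irreversible transitions. They also rely on an indefinite horizon, since with a known last period backward induction gives a unique solution. Finally, they describe the set of solutions without selecting one. Which satisficing rule a person comes to follow is a question that the Bellman equation leaves to theories of learning or evolution.

## References

Abreu, D. (1988), "On the Theory of Infinitely Repeated Games with Discounting," *Econometrica*, **56**, 383-396.

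Abreu, D., D. Pearce, and E. Stacchetti (1990), "Toward a Theory of Discounted Repeated Games with Imperfect Monitoring," *Econometrica*, **58**, 1041-1063.

Ainslie, G. (1992), *Picoeconomics*, Cambridge University Press.

Asadi, K., and M. L. Littman (2017), "An Alternative Softmax Operator for Reinforcement Learning," *Proceedings of the 34th International Conference on Machine Learning*, PMLR **70**.

Bernheim, B. D., D. Ray, and Ş. Yeltekin (2015), "Poverty and Self-Control," *Econometrica*, **83**, 1877-1911.

Dutta, P. K. (1995), "A Folk Theorem for Stochastic Games," *Journal of Economic Theory*, **66**, 1-32.

Fudenberg, D., and E. Maskin (1986), "The Folk Theorem in Repeated Games with Discounting or with Incomplete Information," *Econometrica*, **54**, 533-554.

Haile, P. A., A. Hortaçsu, and G. Kosenok (2008), "On the Empirical Content of Quantal Response Equilibrium," *American Economic Review*, **98**, 180-200.

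Harstad, R. M., and R. Selten (2013), "Bounded-Rationality Models: Tasks to Become Intellectually Competitive," *Journal of Economic Literature*, **51**, 496-511.

Ke, S. (2018), "Rational Expectation of Mistakes and a Measure of Error-Proneness," *Theoretical Economics*, **13**, 527-552.

Littman, M. L. (1996), *Algorithms for Sequential Decision Making*, PhD thesis, Brown University.

Lu, N., E. Lee, R. Ao, D. Simchi-Levi, and J. Lu (2026), "Optimal Value Inference for Reinforcement Learning," arXiv:2609.09981.

Magnac, T., and D. Thesmar (2002), "Identifying Dynamic Discrete Decision Processes," *Econometrica*, **70**, 801-816.

McKelvey, R. D., and T. R. Palfrey (1998), "Quantal Response Equilibria for Extensive Form Games," *Experimental Economics*, **1**, 9-41.

Puterman, M. L. (1994), *Markov Decision Processes: Discrete Stochastic Dynamic Programming*, Wiley.

Rust, J. (1987), "Optimal Replacement of GMC Bus Engines: An Empirical Model of Harold Zurcher," *Econometrica*, **55**, 999-1033.

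Simon, H. A. (1955), "A Behavioral Model of Rational Choice," *Quarterly Journal of Economics*, **69**, 99-118.

Stahl, D. O. (2015), "Nearly-Optimal Dynamic Programming and Behavioral Rules," working paper, University of Texas at Austin.
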